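# Separating balls with partly random hyperplane tessellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many partly random hyperplanes it takes until no cell of their tessellation meets two given Euclidean balls. For random weights with optimal biases, and for fully random hyperplanes, we find the expected number up to absolute constants, simultaneously in the dimension $n\ge4$, both radii, and the gap. In the fully random case we also find the leading constant as the gap closes. No choice of biases turns out to beat, by more than a constant factor, passing every hyperplane through the middle of the gap.

## I. Introduction

In this paper we count the hyperplanes $\mathsf H[w_i;b_i]=\{u:(w_i\mid u)=b_i\}$ needed to separate two balls jointly when the weights $w_i$, the biases $b_i$, or both are random. In neural terms, we ask how wide a layer must be before its activation pattern tells the balls apart.

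Our starting point is Schavemaker [1], who computed the probability that one such hyperplane separates two balls and proposed extending this to tessellations. For fixed radii and gap, his probabilities for random weights are exponentially small in the dimension. Hyperplanes can, however, separate jointly long before any one of them does.

Let the balls lie in $\mathbb R^n$, with radii $r\le p$ and gap $\delta$, and let random biases be uniform on $[-k,k]$. Put $s=\frac{p+r}{p+r+\delta}$ and $R=2+r/\delta$. We show that the expected number of hyperplanes needed has order
$$1+ns^2\sqrt R\,\log R\qquad\text{and}\qquad\frac{k\sqrt n}{\delta}\,(1+ns^2\log R)$$
for random weights with optimal biases and for fully random hyperplanes, respectively.

Linear separability after two random layers is studied in [2], [3], and random tessellations that preserve distances or have small cells in [4]–[6]. Our upper bounds use standard tools from that area. The main work is the lower bound for optimal biases, which may depend on all the weights.

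That bound leads to coverings of a ball by translates of planks, a subject going back to Bang [7] and Makai and Pach [8]. Bang's theorem only gives the order $\sqrt{nR}$ for large $R$. Kupavskii and Pach [9] give a sufficient condition for such coverings that contains a logarithm. We need a necessary condition with the right dependence on the dimension, even when the dimension is arbitrarily large compared with $R$.

In §II we fix the setting. §§III–V treat random biases, random weights, and fully random hyperplanes. The plank estimate is proved in §VI, and in §VII we compare the results.

## II. Setting

As in [1], $(\cdot\mid\cdot)$ is the inner product, $\mathsf B[c,r]$ is an open ball, and weights are unit vectors. We always take $n\ge4$ and balls $\mathsf B[c,r]$, $\mathsf B[x,p]$ with $r\le p$, $|c-x|=p+r+\delta$, $\delta>0$, and $k\ge|c|\vee|x|$. Let $s,R$ be as in §I, and put
$$\omega=\frac{x-c}{|x-c|},\qquad o=c+(r+\tfrac\delta2)\omega .$$
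The *gap* is the segment $o+[-\frac\delta2,\frac\delta2]\omega$. Note that $|o|\le k$ and $p+r+\delta\le2k$.

**Definition.** Finitely many hyperplanes *separate* the balls if every segment from one ball to the other meets one of them. Equivalently, no open cell of their tessellation meets both balls.

For one hyperplane this is the definition in [1]. By a limiting argument, some member of a separating family meets the gap.

Let $\mathbf w_i$ and $\mathbf b_i$ be independent and uniform on $\mathbb S^{n-1}$ and $[-k,k]$. We define three numbers as the least $m$ such that the following hyperplanes, $i\le m$, separate:

- $N_{\mathbf b}$: the $\mathsf H[w_i;\mathbf b_i]$, for some weights $w_1,\dots,w_m$;
- $N_{\mathbf w}$: the $\mathsf H[\mathbf w_i;b_i]$, for some $b_1,\dots,b_m\in[-k,k]$;
- $N_{\mathbf w,\mathbf b}$: the $\mathsf H[\mathbf w_i;\mathbf b_i]$.

The theorems of [1] concern the probabilities that these numbers equal $1$.

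The letter $C$ denotes absolute constants, which may change from line to line, and $\lesssim,\asymp$ hide such constants. We write
$$\sigma_n=\mathbb E|(\mathbf w\mid\omega)|=\frac1{\frac{n-1}2B(\frac{n-1}2,\frac12)}\asymp\frac1{\sqrt n}.$$
We use three standard facts.

**(F1)** The projection of $\sqrt n\,\mathbf w$ onto a three-dimensional subspace has density at least $1/C$ on the unit ball of that subspace.

**(F2)** If the matrix $W$ has rows $\mathbf w_1,\dots,\mathbf w_M$, then $\sqrt n\|W\|\le C(\sqrt n+\sqrt M+u)$ except with probability $2e^{-u^2}$ [10, Thm 4.6.1]. Taking $u\asymp\sqrt M$ shows that $\sqrt n\|W\|\lesssim\sqrt n+\sqrt M$ with probability at least $\frac12$, even if the independent rows merely have densities at most $C$ relative to the uniform law.

**(F3)** For any law on hyperplanes, $\lceil Cn\varepsilon^{-1}\log(2/\varepsilon)\rceil$ independent samples meet, with probability at least $\frac12$, every segment that one sample meets with probability at least $\varepsilon$. This is the $\varepsilon$-net theorem [11], since the VC dimension is at most $Cn$.

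If a batch of $M$ hyperplanes succeeds with probability at least $\frac12$, then at most $2M$ are needed on average. If we only use hyperplanes of a kind that occurs with probability $P$, this becomes $2M/P$.

## III. Random biases

Here the position of the origin matters.

**Theorem III.** For every $m\ge1$,
$$\mathbb P\{N_{\mathbf b}\le m\}\ge1-\Bigl(1-\frac\delta{2k}\Bigr)^m,$$
with equality if and only if $o=0$.

*Proof.* The hyperplane $\mathsf H[\omega;b]$ separates whenever $|b-(\omega\mid o)|\le\delta/2$, and these $b$ lie in $[-k,k]$. This gives the inequality. If $o=0$, every hyperplane meeting the gap has $|b|\le\delta/2$, so equality holds.

If $(\omega\mid o)\ne0$, the weight $-\omega$ supplies the reflected interval of biases, which is a different interval.

If $(\omega\mid o)=0$ and $o\ne0$, let $w=\omega\cos\alpha+(o/|o|)\sin\alpha$. For small $\alpha>0$ this weight separates with the bias
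$$(w\mid x)-p=|o|\sin\alpha+(p+\tfrac\delta2)\cos\alpha-p.$$
These biases fill an interval beyond $\delta/2$. In both cases the inequality is strict. ∎

*Remark.* The value $\delta/(2k)$ in [1, Thm III] is thus always correct for the fixed weight $\omega$, but it is correct for optimal weights only when $o=0$.

## IV. Random weights

We first relate separation to planks. Let $d=n-1$ and identify $\omega^\perp$ with $\mathbb R^d$. Write $\mathbf w_i$ as the normalization of $g_i\omega+G_i$, where $g_i\in\mathbb R$ and $G_i\in\mathbb R^d$ are independent standard Gaussians.

Suppose that $\delta<r$ and $0<a\le1$. For $y\in\mathbb R^d$ with $|y|\le2$, the points
$$o+\tfrac12\sqrt{ar\delta}\,y\pm(\tfrac12+a)\delta\omega$$
lie one in each ball, because $ar\delta+(\rho-a\delta)^2<\rho^2$ for $\rho\ge r$. The $i$th hyperplane meets the segment between them exactly when $y$ lies in the plank
$$\{y:|(G_i\mid y)-b_i'|\le|g_i|/t\},\qquad t=\frac{\sqrt{ar/\delta}}{1+2a},\tag{1}$$
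where $b_i'$ is a shifted and rescaled bias. So if the hyperplanes separate, the planks (1) cover $\{|y|\le2\}$.

**Theorem IV.** In the setting of §II,
$$\mathbb EN_{\mathbf w}\asymp1+ns^2\sqrt R\,\log R .$$
The upper bound is attained by the biases $b_i=(\mathbf w_i\mid o)$.

*Proof.* *Upper bound for small $s$.* Let $s\le s_0$, a small absolute constant. Call $\mathsf H[w;b]$ *useful* if
$$|(w\mid\omega)|\ge\frac1{4\sqrt n}\qquad\text{and}\qquad|b-(w\mid o)|\le\frac\delta{16\sqrt n}.$$
A useful hyperplane has $c$ and $x$ on opposite sides, each at distance at least $\delta/(16\sqrt n)$. If it misses the segment from $c+u$ to $x+u'$, then $|(w\mid u)|+|(w\mid u')|\ge\delta/(16\sqrt n)$. Hence $M$ useful hyperplanes with weight matrix $W$ can fail to separate only if
$$\delta\sqrt M/16\le(p+r)\sqrt n\,\|W\|.\tag{2}$$

By (F1), a random hyperplane through $o$ is useful with probability at least $1/C$, so (F2) applies to the useful weights. On the event in (F2), inequality (2) forces $M\le Cns^2$, as $s_0$ is small. Thus $\mathbb EN_{\mathbf w}\lesssim1+ns^2$.

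*Upper bound for $s>s_0$.* Seen from $o$, any point of one ball and any point of the other make an angle of at least $\arccos\frac r{r+\delta/2}\ge R^{-1/2}$. A random hyperplane through $o$ therefore meets the segment between them with probability at least $R^{-1/2}/\pi$. Now apply (F3).

*Lower bound.* We begin with the "eclipse" obstruction of [12]. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf w_1,\dots,\mathbf w_m$. If $|\Pi\omega|<s$, then $(x-c)-\Pi(x-c)$ is a difference of points of the two balls. The segment between these points is parallel to all $m$ hyperplanes, so a small translate of it meets none. Since $\mathbb E|\Pi\omega|^2\le m/n$, we get $\mathbb P\{N_{\mathbf w}\le m\}\le m/(ns^2)$.

Thus $\mathbb EN_{\mathbf w}\gtrsim1+ns^2$, which suffices for bounded $R$. For large $R$, take $a=1$ in (1), so that $t\asymp\sqrt R$. Theorem VI below gives $\mathbb EN_{\mathbf w}\gtrsim dt\log t$. ∎

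## V. Fully random case

**Theorem V.** In the setting of §II,
$$\mathbb EN_{\mathbf w,\mathbf b}\asymp\frac{k\sqrt n}\delta\,(1+ns^2\log R).$$
If $n,p,r,k$ are fixed and $\delta\to0$, then in probability
$$\frac{\delta\,N_{\mathbf w,\mathbf b}}{\log(1/\delta)}\to\frac{(n-1)k}{\sigma_n}.$$

*Proof.* *Upper bound.* Given $\mathbf w$, a hyperplane is useful with probability at most $\delta/(16k\sqrt n)$. Equality holds if $|(\mathbf w\mid\omega)|\ge1/(4\sqrt n)$ and $|(\mathbf w\mid o)|\le k/2$, which has probability at least $1/C$ by (F1). So useful hyperplanes occur with probability $\gtrsim\delta/(k\sqrt n)$, and their weights have density at most $C$. Inequality (2) settles $s\le s_0$ as before.

For $s>s_0$ it suffices to take $\lambda=\delta$ in the following claim. If $\delta\le\lambda\le p+\delta$, the expected time until all segments of length $\lambda$ starting in $\mathsf B[c,r]$ are met is
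$$\lesssim kn^{3/2}\lambda^{-1}\log R.\tag{3}$$

Call a hyperplane *near* if $|b-(w\mid c)|\le(r+\lambda)/\sqrt n$. This has probability $P\le(r+\lambda)/(k\sqrt n)$. Given such a segment $[y,y']$, project $\sqrt n\,\mathbf w$ onto a three-dimensional subspace containing $c,y,y'$. With probability at least $1/C$, the projection has norm at most $\frac13$ and component at least $\frac16$ along $y'-y$. Then all biases between $(\mathbf w\mid y)$ and $(\mathbf w\mid y')$ lie in $[-k,k]$ and give near hyperplanes.

A near hyperplane therefore meets the segment with probability at least $\varepsilon=\lambda/(Ck\sqrt nP)\ge1/(CR)$. Now (F3) yields (3).

*Lower bound for bounded $R$.* A hyperplane meets the gap with probability at most $\delta\sigma_n/(2k)$, so $\mathbb EN_{\mathbf w,\mathbf b}\gtrsim k\sqrt n/\delta$.

For the second term let $v=c+r\omega$. Reduce $\mathbf b_i-(\mathbf w_i\mid v)$ modulo $2k$ to $\beta_i\in[-k,k)$. This does not increase its absolute value, and $\beta_i$ is uniform and independent of $\mathbf w_i$. The convex set
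$$D=\{u:|(\mathbf w_i\mid u)|<|\beta_i|\text{ for all }i\le m\}$$
has a rotation invariant law. The set $v+D$ meets no hyperplane and almost surely meets $\mathsf B[c,r]$. With $p'=p\wedge\delta$, it also meets $\mathsf B[x,p]$ if $\operatorname{dist}((\delta+p')\omega,D)<p'$.

Let $Z$ be an independent centered Gaussian vector with covariance $\varsigma^2I$, where $\varsigma=4\delta/\sqrt n$. By Šidák's inequality [13], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\ell=-\log\mathbb P_Z\{Z\in D\}$ satisfies $\mathbb E\ell\lesssim m\varsigma/k$. Gaussian concentration gives $\mathbb E_Z\operatorname{dist}(Z,D)\le\varsigma\sqrt{2\ell}$.

Since $|Z|\ge2\delta$ with probability at least $\frac12$, and the distance to $D$ is nondecreasing along rays,
$$\mathbb E\operatorname{dist}((\delta+p')\omega,D)\lesssim\varsigma\sqrt{m\varsigma/k}.$$
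As $p'\ge s\delta/2$, Markov's inequality gives $\mathbb EN_{\mathbf w,\mathbf b}\gtrsim kn^{3/2}s^2/\delta$.

*Lower bound for large $R$.* Fix $a\in(0,1]$ and $\eta\in(0,\frac14)$. Let $t$ be as in (1) and put $\pi_0=(\frac12+a)\delta\sigma_n/k$. We claim that, as $t\to\infty$ and uniformly in the remaining parameters,
$$m\pi_0\le(1-4\eta)\,d\log t\quad\Longrightarrow\quad\mathbb P\{N_{\mathbf w,\mathbf b}\le m\}\to0.\tag{4}$$
This completes the first assertion. Letting $a,\eta\to0$, it also gives the lower half of the limit.

We add the planks one at a time, as in the cavity method for perceptrons [14]. Let $\mu$ be the uniform law on the unit ball of $\mathbb R^d$, and put $\rho=t^{\eta-1}$ and $J=\lceil\eta d\rceil+1$. Let $\nu$ be $\mu$ conditioned on a set of measure at least $\rho^{(1-2\eta)d}$. The $\rho$-neighborhood of an affine subspace of dimension at most $J-2$ has $\mu$-measure at most $2^d\rho^{(1-\eta)d}$. For large $t$ its $\nu$-measure is therefore at most $2\rho^\eta$.

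Let $P$ be a new plank, and draw $y_1,\dots,y_j$ independently from $\nu$, where $j\le J$. Given these points and $\mathbf w$, the event $y_1\in P$ has probability at most $\pi_0|(\mathbf w\mid\omega)|/\sigma_n$. If all the points lie in $P$, then also $|(G\mid y_l-y_1)|\le2|g|/t$ for $2\le l\le j$.

Given the points and the earlier inner products, $(G\mid y_l-y_1)$ is Gaussian. Its standard deviation is the distance from $y_l$ to the affine hull of its predecessors. So, given $g$, each successive inequality has conditional probability at most
$$\theta=1-(1-2\rho^\eta)\,\Psi(2|g|t^{-\eta}),$$
where $\Psi$ is the two-sided standard Gaussian tail. A Gaussian vector's length and direction are independent, whence
$$\mathbb E\,\nu(P)^j\le\pi_0\,\mathbb E(|g|\theta^{j-1})/\mathbb E|g|.$$
From $1/\Psi(u)\le1+Cue^{u^2}$ we get $\mathbb E(|g|\theta/(1-\theta))\lesssim t^{-\eta/2}$. Thus $u=\nu(P)$ satisfies
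$$\mathbb Eu\le\pi_0,\qquad\sum_{j=2}^J\mathbb Eu^j\lesssim\pi_0t^{-\eta/2},\qquad\mathbb P\{u>1-\tfrac1J\}\le4\,\mathbb Eu^J\lesssim\frac{\pi_0t^{-\eta/2}}{\eta d}.$$

Let $u_i$ be the fraction of the still uncovered set that the $i$th plank removes. Set $u_i=0$ if that set already has measure below $\rho^{(1-2\eta)d}$. The three bounds hold for $u_i$ conditionally on the past.

By the third bound, with probability $1-o(1)$ all $u_i\le1-1/J$, and then $-\log(1-u_i)\le u_i+2\sum_{j=2}^Ju_i^j$. Apply Markov's inequality to the higher powers, and Chebyshev's inequality to the martingale part of $\sum u_i$, whose variance is at most $m\pi_0$. With probability $1-o(1)$,
$$-\sum_{i\le m}\log(1-u_i)\le(1-3\eta)\,d\log t<(1-2\eta)\,d\log(1/\rho).$$
So the uncovered measure never falls below the threshold, which proves (4).

*Upper half of the limit.* Let $m=\lceil(1+\eta)(n-1)k\log(1/\delta)/(\delta\sigma_n)\rceil$ and fix a large $A$. By (3) and Markov's inequality, all segments between the balls of length at least $A\delta$ are met by time $m$, except with probability $O(1/A)$.

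The endpoints of shorter segments differ from $o$ by $O(\delta)$ along $\omega$ and by $O(\sqrt\delta)$ orthogonally to $\omega$. For small $\delta$ they lie in $\mathsf B[0,k]$, since $|o|^2\le k^2-pr$. For fixed $\varepsilon>0$, some $O(\delta^{-(n-1)/2})$ of these segments represent all of them, up to moving the endpoints by $\varepsilon\delta$.

One hyperplane meets all segments with a given representative with probability at least $\delta(\sigma_n-2\varepsilon)/(2k)$. For small $\varepsilon$, a union bound shows that all short segments are met by time $m$ with probability $1-o(1)$. Finally let $A\to\infty$. ∎

## VI. Random planks

It remains to prove the estimate used in §IV. Its point is that the constants are the same in every dimension.

**Theorem VI.** There are absolute constants $\gamma,t_0>0$ with the following property. Let $d\ge3$, $t\ge t_0$, and $m\le\gamma dt\log t$. Let $g_i\in\mathbb R$ and $G_i\in\mathbb R^d$ be independent standard Gaussians. With probability at least $\frac12$, no choice of $b_1,\dots,b_m\in\mathbb R$ makes the planks
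$$\{y:|(G_i\mid y)-b_i|\le|g_i|/t\}$$
cover $\{|y|\le2\}$.

Let $\mu$ again be uniform on the unit ball $\mathbb B$ of $\mathbb R^d$. The volume of the unit ball in dimension $i-1$ is at most $\sqrt i$ times that in dimension $i$. So if $v_1,\dots,v_h$ span a parallelepiped of volume $\Delta$, then
$$\bigl((v_l\mid y)\bigr)_{l\le h}\text{ has density at most }d^{h/2}/\Delta\text{ under }\mu.\tag{5}$$
We need a version of the classical smoothing property of the Radon transform. Fourier transforms use the kernel $e^{-2\pi i(\xi\mid y)}$.

**Lemma.** Let $F:\mathbb B\to\mathbb C$ satisfy $\int|F|\,d\mu\le1$ and $|F|\le M$. Let $\varphi\in L^1\cap L^2(\mathbb R)$ be nonzero, with $\hat\varphi=0$ on $[-K,K]$. If $G$ is standard Gaussian, $\eta>0$, and $2\le\nu\le2d/3$, then
$$\mathbb P\Bigl\{\sup_\beta\Bigl|\int F(y)\,\varphi((G\mid y)-\beta)\,d\mu\Bigr|\ge\eta\|\varphi\|_1\Bigr\}\le M\Bigl(\frac{4K}\eta\Bigr)^\nu\Bigl(\frac d{\nu K^2}\Bigr)^{d/2}.$$

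*Proof.* Let $f$ be the Lebesgue density of $F\,d\mu$. Beckner's inequality [15] states that $\|\hat f\|_\nu\le(\nu'^{1/\nu'}/\nu^{1/\nu})^{d/2}\|f\|_{\nu'}$, where $\nu'$ is the conjugate exponent. Since $\|f\|_1\le1$ and $|f|\le Md^{d/2}$, it gives $\int|\hat f|^\nu\le M(ed/\nu)^{d/2}$. Bounding the Gaussian density by its maximum, we get for real $\xi\ne0$
$$\mathbb E|\hat f(\xi G)|^\nu\le M\bigl(d/(\nu\xi^2)\bigr)^{d/2}.$$
By Parseval's identity on the line, the supremum is at most $\|\varphi\|_1\int_{|\xi|\ge K}|\hat f(\xi G)|\,d\xi$. By Minkowski's inequality and $d/\nu\ge\frac32$, this integral has $\nu$th moment at most $M(4K)^\nu(d/(\nu K^2))^{d/2}$. Apply Markov's inequality. ∎

*Proof of Theorem VI.* We take $m=\lfloor\gamma dt\log t\rfloor$ and $L=m/t$. No constant $C$ depends on $\gamma$, and $t$ is large in terms of $\gamma$. The cutoff $K\le t^{1/4}$ will be a fixed positive power of $t$.

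*Preparations.* Put $\tau_i=(|g_i|+3)/t$ and $a_i=\tau_i\sqrt d/|G_i|$. Call $i$ *wide* if $|g_i|>\log t$. By Markov's inequality and [10, Thm 4.6.1], with probability at least $0.9$,
$$\sum\tau_i^2+\sum a_i^2\le\frac{Cm}{t^2},\qquad\sum_{i\text{ wide}}g_i^2\le\frac dt,\qquad\frac m4|u|^2\le\sum(G_i\mid u)^2\le4m|u|^2\quad\forall u.\tag{6}$$
In particular $\sum\tau_i+\sum a_i\le CL$. We fix the $g_i$, subject to their part of (6). We shall show that (6) and a covering occur together with probability $o(1)$.

Set the wide indices aside until the last paragraph of the proof, so that $\tau_i\le2t^{-1}\log t$. In a covering we may assume that each plank meets $\{|y|\le2\}$. Round $b_i$ to a nearest $\beta_i\in t^{-1}\mathbb Z$. By (6), $|\beta_i|\le5\sqrt m$, so $\beta_i$ ranges over a fixed set of at most $m^2$ values. Define the *thick planks*
$$P_i=\{y:|(G_i\mid y)-\beta_i|\le\tau_i\}.$$
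Outside $P_i$ we have $|(G_i\mid y)-b_i|>(|g_i|+2)/t$.

*Removing low frequencies.* Let $\kappa(u)=K/(1+K^2u^2)$. Rescaling a fixed real Schwartz function gives $\chi$ with $\hat\chi=1$ on $[-K,K]$ and $|\chi|\le C\kappa$. Since $K\tau_i$ is small, a Neumann series gives $\psi_i$, supported on $[-\tau_i,\tau_i]$ and bounded by $2$, such that $\varphi_i=\psi_i-\chi*\psi_i$ equals $1$ on that interval.

Off the interval, $|\varphi_i|\le C\tau_i\kappa\le1$. Also $\|\varphi_i\|_1\le C\tau_i$, and $\hat\varphi_i=0$ on $[-K,K]$. Put
$$f_i(y)=\varphi_i((G_i\mid y)-\beta_i).$$
Then $1-f_i$ is nonnegative and vanishes on $P_i$. By (5), $\int|f_i|\,d\mu\le Ca_i$.

*A good region described by few planks.* For an index set $T$ let
$$H_T(y)=\sum_{i\in T}\tau_i\,\kappa((G_i\mid y)-\beta_i),$$
and let $H$ be the full sum. Include each index in $T$ independently with probability $\vartheta=K^2/t$. If $H(y)\ge L$, Chernoff's inequality gives $H_T(y)\ge\vartheta H(y)/2$, except with probability $\exp(-KL/(16\log t))$.

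This permits a union bound over a $t^{-2}$-net of $\mathbb B$ with at most $(3t^2)^d$ points. By (6), $H$ and $H_T$ vary by at most $\vartheta L$ over distance $t^{-2}$. By Markov's inequality we may also require $|T|\le4\vartheta m$ and $\sum_Ta_i\le C\vartheta L$. Then $\int H_T\,d\mu\le C\vartheta L$ by (5).

For such a $T$ and a suitable absolute constant $C_0$, the set $\Omega=\{y\in\mathbb B:H_T(y)\le C_0\vartheta L\}$ has $\mu(\Omega)\ge\frac34$, and $H\le CL$ on $\Omega$. Consequently, for every index set $S$ and every complex $z$ with $|1-z|\le1$,
$$\prod_{i\in S}|1-zf_i|\le e^{C_1L}\quad\text{on }\Omega.\tag{7}$$
The set $\Omega$ depends only on $T$ and $(G_i,\beta_i)_{i\in T}$. As in sample compression and container arguments, we shall take union bounds over such descriptions.

**Case 1: low dimensions.** Let $t\to\infty$ along any sequence with $d=t^{o(1)}$, and take $K=t^{1/4}$. There are no wide indices. Moreover $m=t^{1+o(1)}$, $\tau_i=t^{-1+o(1)}$, and $|T|\le t^{2/3}$. Put
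$$q=\frac d{d+1000},\qquad\rho=1-q,\qquad j=\Bigl\lceil\frac d{2000}\Bigr\rceil .$$
Then $q\ge1/C$, $q^{j-1}\ge\frac12$, and $d-j\ge2$. The idea is that a covering lets a sample of its planks detect the normals of too many others.

*Correlated planks.* Let $\Phi(A)=\int_\Omega\prod_{l\in A}(1-f_l)\,d\mu$, and choose $A$ to minimize $\Phi(A)+|A|/(4m)$. For a covering, $\Phi$ vanishes on the full index set, so $\Phi(A)\le\frac14$. Hence $\frac12\le\Phi(\varnothing)-\Phi(A)\le C\sum_Aa_i$, and (6) gives
$$|A|\ge t^2/(Cm)=t^{1-o(1)}.\tag{8}$$
For $i\in A$ define the polynomial
$$D_i(z)=t\int_\Omega f_i\prod_{l\in A\setminus\{i\}}(1-zf_l)\,d\mu .$$
By minimality, $D_i(1)=t\,(\Phi(A\setminus\{i\})-\Phi(A))\ge1/(4L)$.

For a tuple $I$ of distinct indices other than $i$, let $\Delta_{i,I}$ be the volume spanned by $G_i$ and $(G_l)_{l\in I}$. If $|I|=j$, this is a product of $j+1$ independent chi variables, each with at least two degrees of freedom. Thus $\mathbb E\Delta_{i,I}^{-3/2}\le C^j$. Call $i$ *typical* if
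$$i\notin T,\qquad ta_i\le e^L,\qquad\sum_{|I|=j}\Delta_{i,I}^{-3/2}\le m^jt^{j/4}.$$
By (6), the second condition fails for at most $mt^{-\gamma}$ indices. Outside an event of probability $o(1)$, which we discard, the third fails for at most $t^{4/5}$. So all but $o(|A|)$ members of $A$ are typical.

*Thinning.* Let $\alpha$ be uniform on $[-q,q]$, and put $\lambda=(1-\rho e^{\mathrm i\alpha})/q$, so that $|1-\lambda|\le1$. Fix a typical $i\in A$. By (7), $|D_i|\le e^{CL}$ on the disc $|1-z|\le1$. Apply Jensen's formula on the circle $|1-z|=\rho$, and Markov's inequality to the nonnegative function $CL-\log|D_i|$ on the arc $|\alpha|\le q$. With probability at least $\frac12$ over $\alpha$, we get
$$|D_i(q\lambda)|\ge e^{-CL}.\tag{9}$$

Fix such an $\alpha$. Let $S$ contain each member of $A$ independently with probability $q$. For tuples $I$ of distinct members of $A\setminus\{i\}$, put
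$$F_I=1_\Omega\prod_{l\in I}f_l\prod_{l\in S\setminus(I\cup\{i\})}(1-\lambda f_l),\qquad Y_I=t\int F_If_i\,d\mu,\qquad V_h=\sum_{|I|=h}\mathbb E_S|Y_I|^2 .$$
Since $\mathbb E_SY_\varnothing=D_i(q\lambda)$, we have $V_0\ge e^{-CL}$. For $|I|=j$, (5), (7), and typicality give
$$|Y_I|\le e^{CL}\min\{1,\ t^{-j+o(j)}/\Delta_{i,I}\}.$$
As $\min\{1,u\}^2\le u^{3/2}$, it follows that $V_j\le e^{CL}t^{-j/4+o(j)}$. For small $\gamma$ this is at most $32^{-j}V_0$.

Let $h<j$ be least with $V_{h+1}\le V_h/32$, so that $V_h\ge32^{-h}V_0$. Adding an index $l$ to $S$ changes $Y_I$ by $-\lambda Y_{(I,l)}$, and $q\rho|\lambda|^2\le1$. The Efron–Stein inequality therefore gives $\operatorname{Var}Y_I\le\sum_l\mathbb E_S|Y_{(I,l)}|^2$. Summing over $I$, we find a tuple of length $h$ with
$$\mathbb E_S|Y_I|^2-16\operatorname{Var}Y_I\ge V_h/(2m^h).$$
By Chebyshev's inequality, with probability at least $\frac12$ over $S$,
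$$|Y_I|\ge e^{-C_2L}\,t^{-(j-1)}.\tag{10}$$

Call an index $i\notin S\cup T$ *detected* if there is $I\subseteq S$ with $|I|<j$ and $|F_I|\le e^{C_1L}$ such that (10) holds for some real $\beta_i$. The variable $Y_I$ is independent of which members of $I\cup\{i\}$ lie in $S$. So each typical $i\in A$ is detected with probability at least $\frac14\rho q^{j-1}\ge\rho/8$ over $(\alpha,S)$.

By this and Chernoff's inequality for $|S|$, with probability at least $\rho/100$ the set $E$ of detected members of $A$ satisfies
$$|E|\ge\rho|A|/10,\qquad|S|\le2q|A|.\tag{11}$$

*Counting.* Fix $\alpha$. Consider all sets $T,A,S\subseteq A$, and $E\subseteq A\setminus(S\cup T)$, except that $T$ may be any index set with $|T|\le t^{2/3}$, subject to (8) and (11). Consider also all values of $(\beta_l)_{l\in S\cup T}$. For a given $|A|$ there are at most
$$(em/|A|)^{|A|}\,3^{|A|}\,m^{4q|A|}\,m^{Ct^{2/3}}=t^{(4+o(1))q|A|}$$
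choices.

Fix one choice and condition on $(G_l)_{l\in S\cup T}$. This determines every $F_I$ with $I\subseteq S$. By the Lemma with $\nu=2$ and a union bound over $I$, the members of $E$ are detected independently, each with probability at most
$$e^{CL}\,t^{3(j-1)+o(d)}K^{2-d}\le t^{-d/20}.$$
Here we used $K^{2-d}\le t^{-d/12}$ and took $\gamma$ small. Since $d\rho=1000q$, all of $E$ is detected with probability at most $t^{-5q|A|}$.

Summing over all choices gives $o(\rho)$, uniformly in $\alpha$. By (11) and Fubini's theorem, (6) and a covering occur together with probability $o(1)$.

The sequence was arbitrary. Hence there is an absolute $\varepsilon_0\in(0,1]$ such that the theorem holds for all large $t$ and all $d\le t^{\varepsilon_0}$.

**Case 2: high dimensions.** Now let $d>t^{\varepsilon_0}$. Take $K=t^{\varepsilon_0/4}$ and $J=\lfloor d/\sqrt K\rfloor$. We find a point in fewer than $J$ thick planks, and then move it out of all the original planks.

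Let $h=\lfloor d/\log^2t\rfloor$, so that $h\log(em/h)=o(d)$. With probability $1-o(1)$, any $3h$ of the vectors $G_i/\sqrt d$ have a Gram matrix with spectrum in $[\frac23,\frac43]$. This is the restricted isometry property [10, §10.5]. It has two consequences.

**(R1)** By (5), $\mu(\bigcap_{i\in I}P_i)\le\prod_{i\in I}3\tau_i$ whenever $|I|\le h$.

**(R2)** If $|I|\le h$ and $e\in\mathbb R^I$, there is $u\in\mathbb R^d$ with $(G_i\mid u)=e_i$ for $i\in I$ and $|(G_i\mid u)|\le|e|/\sqrt h$ for $i\notin I$. This is due to Candès and Tao [16, Lemma 2.2].

*A sieve with few exceptions.* For an index set $V$, let $X_V(y)$ count the $i\in V$ with $y\in P_i$. Given any $T,V,\beta$, start with $F=1_\Omega e^{X_V\wedge J}$ and go through the indices $i\notin T\cup V$ in order. If
$$\Bigl|\int Ff_i\,d\mu\Bigr|\le\frac{\tau_i}K\int F\,d\mu,$$
replace $F$ by $F(1-f_i)$. Otherwise *skip* $i$. Throughout, $\int F\,d\mu$ stays within a factor $e^{CL/K}$ of its initial value.

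Call a skip *regular* if $\sup F\le e^{C_3L}\int F\,d\mu$ at that moment. By (7) and $J\le L$, we can choose $C_3$ so that every skip is regular when $T,\beta$ come from a covering as above.

For fixed $T,V,\beta$, the vector $G_i$ is independent of everything used before step $i$. The Lemma with $\nu=d/8$ and $\eta=1/(CK)$ bounds the conditional probability of a regular skip by
$$e^{C_3L}(CK^{-3/4})^d\le K^{-d/2},$$
provided $\gamma$ is small in terms of $\varepsilon_0$.

Thus $\ell=\lceil(m\log m)/d\rceil$ regular skips occur with probability at most $2^mK^{-d\ell/2}$. There are at most $4^mm^{2m}$ triples $(T,V,\beta)$. With probability $1-o(1)$, none of them produces $\ell$ regular skips. For the triples coming from a covering, we then have
$$\sum_{i\text{ skipped}}\tau_i\le C\log^2t\,\log m\le d/K^2.\tag{12}$$

*Running the sieve twice.* First take $V=\varnothing$. Let $E$ be the set of skipped indices, and let $\Pi=\prod_{i\notin T\cup E}(1-f_i)$. Then
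$$\int_\Omega\Pi\,d\mu\ge e^{-CL/K}.$$

Next take $V=T\cup E$. By (12) and $|T|\le4\vartheta m$, we have $\sum_V\tau_i\le CL/K$. Since $e^{X\wedge J}\le\sum_{l\le J}\binom Xl(e-1)^l$ for integers $X\ge0$, (R1) gives $\int e^{X_V\wedge J}d\mu\le e^{CL/K}$.

The second run goes through exactly the factors of $\Pi$. Each factor that it skips is at most $1+CK\tau_i$. Restoring these factors and using (12), we obtain
$$\int_\Omega e^{X_V\wedge J}\,\Pi\,d\mu\le e^{CL/K}.$$
Comparing the two integrals gives $y\in\Omega$ with $\Pi(y)>0$ and $X_V(y)\wedge J\le CL/K<J$. This $y$ lies in fewer than $J$ thick planks.

*Moving the point.* Let $I$ consist of the indices of these thick planks and all wide indices. For $i\in I$, let $e_i=\pm(|g_i|+1)/t$, with the sign of $(G_i\mid y)-b_i$. By (6), $|I|\le h$ and
$$t^2|e|^2\le4J\log^2t+4d/t\le h.$$
The vector $u$ from (R2) thus has $|(G_i\mid u)|\le1/t$ for $i\notin I$. Hence $y+u$ lies in none of the original planks. Finally, (6) gives $|u|\le C/t\le1$, so $|y+u|\le2$. This contradicts the covering. ∎

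## VII. Discussion

By [1, Thm IV], waiting for one separating hyperplane with a random weight and an optimal bias takes on average
$$1/I(1-s^2;\tfrac{n-1}2,\tfrac12)\ge(1-s^2)^{-(n-1)/2}$$
draws, where $I$ is the regularized beta function. A random bias only lengthens the wait.

For two unit balls with $\delta<1$ and $k\asymp1$, this is at least $\delta^{-(n-1)/2}$. Theorems IV and V show that a tessellation needs only the order of $n\delta^{-1/2}\log(2/\delta)$ hyperplanes with optimal biases, and $n^{3/2}\delta^{-1}\log(2/\delta)$ with random ones.

The two theorems also measure the advantage of partly random layers suggested in [1]. Since $s\asymp1$ whenever $R\ge3$, they give
$$\frac{\mathbb EN_{\mathbf w,\mathbf b}}{\mathbb EN_{\mathbf w}}\asymp k\sqrt{\frac n{\delta(\delta+r)}}$$
for all admissible parameters. Learning the biases thus always saves a factor of order at least $\sqrt n$. Up to a constant, the whole saving comes from learning the single point $o$.

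We have not treated $n=2,3$, nor determined the order of $\mathbb EN_{\mathbf b}$ when $o\ne0$. The leading constant for $N_{\mathbf w}$ as $\delta\to0$ also remains open.
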